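# Bias and variance of circular local likelihood: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the moments of the untruncated local likelihood estimator of a log-density on the $d$-dimensional torus, for a sin-polynomial of any fixed degree $p$. The density is positive and $p$ times continuously differentiable. The weight is a product of symmetric unimodal kernels with rapidly decreasing tails, whose widths may shrink at unrelated rates provided the local sample size diverges. To first order, the stochastic error is the projection of the usual linear term onto a convex set determined by the kernel. This approximation holds in $q$th mean for every $q$ below an explicit index $q^*$, and for $p\ge2$ the moments of order above $q^*$ are unbounded. When $q^*>2$ we obtain the asymptotic mean and variance, and a necessary and sufficient condition for the classical sandwich variance formula. For von Mises weights with common concentration $\kappa$, and $p,d\ge2$, that condition is $n/\kappa^{p-2+d/2}\to\infty$.

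**Keywords** Circular data · Density estimation · Local likelihood · Moment convergence · Product kernels · von Mises density

**Mathematics Subject Classification** 62G07 · 62G20

## 1 Introduction

Wind directions, times of day and dihedral angles are recorded modulo $2\pi$, and $d$ such measurements form a point of the torus. Smoothers for these data have to be periodic. See Fisher (1993) for examples, and Hall et al. (1987) for the kernel density estimator.

Local likelihood, due to Tibshirani and Hastie (1987), was carried over to density estimation by Loader (1996) and Hjort and Jones (1996). Di Marzio et al. (2018) gave the circular version, in which the log-density is fitted locally by a polynomial in sines. Their Theorem 1 states approximations to the mean and variance of the fitted coefficients whenever the kernel concentrates and the local sample size diverges. Its proof takes moments of the linearized likelihood equations and does not bound the remainder.

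The closest rigorous results are Euclidean. Loader (1996) treats compactly supported kernels, for which Dovgal (2016) gives finite-sample bounds holding with high probability. Strähl et al. (2018) obtain stochastic expansions for quadratic fits with kernels such as the Gaussian. To our knowledge, none of these controls the moments of the estimator itself. The distinction matters: Seifert and Gasser (1996) showed that local polynomial regression estimators can have infinite variance.

In the present paper we study the actual moments, for every fixed degree and dimension, and for symmetric unimodal product kernels with rapidly decreasing tails. The linear approximation can fail in two ways.

The first comes from rare samples which leave a gap around the estimation point. We give an index $q^*$ below which all moments behave regularly and above which, if $p\ge2$, they are unbounded.

The second comes from the tails of the kernel. The fitted polynomial cannot rise much faster than the log-kernel falls, so the estimator behaves as if it were constrained. When $q^*>2$ we find the resulting mean and variance, and decide exactly when the variance is the classical one.

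For von Mises weights, our results prove the formulas of Di Marzio et al. (2018) for the log-density at the smoothing rates they recommend. They also show that their theorem is false in its stated generality.

Projected normal limits are familiar from explicitly constrained estimation (Chernoff 1954; Geyer 1994). The implicit constraint found here is akin to the singularity of maximum entropy moment problems near a Gaussian (Junk 1998; Hauck et al. 2008). We use convexity as in Hjort and Pollard (1993). We also combine small-ball bounds with nets, as is usual for smallest singular values (Rudelson and Vershynin 2008).

In Sect. 2 we set out the model, and Sect. 3 contains the general results. Section 4 treats von Mises weights, and Sect. 5 lists what remains open. Proofs are in the Appendix.

## 2 The model

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a positive density $f$ on the torus $[-\pi,\pi)^d$, and put $g=\log f$. Fix a point $\theta$ and a degree $p\ge1$. Let $U_i=\Theta_i-\theta$, reduced modulo $2\pi$. Integrals are over the torus unless stated otherwise.

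The weight is $K(u)=\prod_{l=1}^dK_l(u_l)$, and depends on $n$. We assume the following.

**(K)** Each $K_l$ is a bounded, even probability density, non-increasing on $[0,\pi]$. There are widths $h_l\in(0,1]$, and constants $A_k$ not depending on $n$, such that
$$K_l(h_l)\ge K_l(0)/e,\qquad K_l(u)\le A_kK_l(0)(h_l/|u|)^k\quad(0<|u|\le\pi,\ k=1,2,\dots).$$

The von Mises kernel with concentration $\kappa_l\ge1$ satisfies (K) with $h_l=\kappa_l^{-1/2}$. So do the wrapped normal and the usual compactly supported kernels, but the wrapped Cauchy does not. Write
$$H=h_1\cdots h_d,\qquad N=nH,\qquad \bar h=\max_lh_l,\qquad \Phi(u)=\log\{K(0)/K(u)\}\in[0,\infty].$$

Let $z(u)=(\sin u_1/h_1,\dots,\sin u_d/h_d)$. Let $\mathcal A(u)\in\mathbb R^D$ list the monomials $z(u)^j$ over multi-indices $|j|\le p$, each monomial once. Every sin-polynomial of degree at most $p$ is $P_b=b'\mathcal A$ for a unique $b$, and its coefficient of $\sin^ju=\prod_l\sin^{j_l}u_l$ is $a_j=b_j/h^j$. The local log-likelihood is
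$$\ell(b)=\frac1n\sum_{i=1}^nK(U_i)P_b(U_i)-I(b),\qquad I(b)=\int Ke^{P_b}.$$
It is strictly concave, and its maximizer $\hat b$ solves
$$\frac1n\sum_{i=1}^nK(U_i)\mathcal A(U_i)=\int K\mathcal A\,e^{P_{\hat b}}.\tag{1}$$
The intercept $\hat b_0=\hat a_0$ estimates $g(\theta)$.

If there is no maximizer we set $|\hat b|=\infty$, where $|\cdot|$ is the Euclidean norm. This convention plays no role for positive kernels, for which $\hat b$ exists almost surely once $n\ge D$; see the proof of Lemma 4.

Let $b^*$ maximize $\mathrm E[\ell(b)]$. The target is $\tilde b=(h^j\tilde a_j)_{|j|\le p}$, where $\tilde a_j$ is the Taylor coefficient of $x^j$ in $g(\theta+\arcsin x)$, the arcsine acting on each coordinate.

## 3 Accuracy

Throughout the paper we assume (K), that $g$ is $p$ times continuously differentiable on the torus, and that

(a) $\bar h\to0$;

(b) $N\to\infty$.

Since $\int K^2\asymp1/H$, these are conditions (a) and (b) of Di Marzio et al. (2018). No relation among the widths is required. Put
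$$S=\int K\mathcal A\mathcal A',\qquad \Sigma=\frac1{nf(\theta)}\,S^{-1}\Big(\int K^2\mathcal A\mathcal A'\Big)S^{-1}.$$
The eigenvalues of $S$ and $N\Sigma$ stay away from $0$ and $\infty$. In our scaling the Jacobian used by those authors is $f(\theta)S+o(1)$, so their variance formula reads
$$\operatorname{Var}[\hat b]=\Sigma+o(N^{-1}).\tag{2}$$
It comes from approximating the stochastic error by
$$Z=\{f(\theta)S\}^{-1}\xi,\qquad \xi=\frac1n\sum_{i=1}^nK(U_i)\mathcal A(U_i)-\mathrm E[K(U_1)\mathcal A(U_1)].$$

### 3.1 Asymptotics

Consider the closed convex set
$$\mathcal C=\{v\in\mathbb R^D:\ P_v(u)\le1+\Phi(u)\ \text{for all }u\}.$$
It consists of those $v$ for which the tilted kernel $Ke^{P_v}$ nowhere exceeds $eK(0)$. Let $\Pi$ be the nearest-point map onto $\mathcal C$ in the norm $\|v\|=(v'Sv)^{1/2}$. Define also
$$\Gamma=\sup_u\frac{|\mathcal A(u)|}{1+\Phi(u)},\qquad \Lambda=\inf_{L\ge d}\frac{-n\log\Pr\{\Phi(U_1)>L\}}{L},\qquad q^*=\liminf_{n\to\infty}\Lambda .$$
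Thus $1/\Gamma$ is the radius of the largest Euclidean ball about $0$ inside $\mathcal C$. The number $\Lambda$ is the largest exponent such that $\Pr\{\max_iK(U_i)<tK(0)\}\le t^\Lambda$ for all $0<t\le e^{-d}$.

**Theorem 1** *Let $G$ be normal with mean zero and covariance $\Sigma$.*

(i) *We have $\sqrt N\{\hat b-b^*-\Pi(Z)\}\to0$ in probability, and in $q$th mean for every $0<q<q^*$. In particular,*
$$\mathrm E[\hat b]=b^*+\mathrm E[\Pi(G)]+o(N^{-1/2})\quad\text{if }q^*>1,$$
$$\operatorname{Var}[\hat b]=\operatorname{Var}[\Pi(G)]+o(N^{-1})\quad\text{if }q^*>2.$$

(ii) *If $p\ge2$ and $q>q^*$, then $\limsup_n\mathrm E|\hat b|^q=\infty$.*

*Proof* See the Appendix. □

The range of validity of the classical variance formula follows.

**Theorem 2** *If $q^*>2$, then (2) holds if and only if $\Gamma^2/N\to0$. If $p\ge2$ and $q^*<2$, then (2) fails.*

*Proof* See the Appendix. □

To describe the bias, let $g_s(u)=\sum_{|j|=s}\tilde a_j\sin^ju$ and, when the derivatives exist,
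$$\beta_1=S^{-1}\!\int K\mathcal A\,g_{p+1},\qquad \beta_2=S^{-1}\!\int K\mathcal A\,\{g_{p+2}+g_1(g_{p+1}-P_{\beta_1})\}.$$

**Theorem 3** (i) *If $g\in C^{p+1}$, then $b^*-\tilde b=\beta_1+o(\bar h^{p+1})$. If $g\in C^{p+2}$, then $b^*-\tilde b=\beta_1+\beta_2+o(\bar h^{p+2})$.*

(ii) *If $q^*>1$ and $\Gamma^2=O(N^{1-\eta})$ for some $\eta>0$, then*
$$\mathrm E[\hat b]-b^*=-\frac12\,S^{-1}\!\int K\mathcal A\,(\mathcal A'\Sigma\mathcal A)+o(N^{-1}).$$

*Proof* See the Appendix. □

*Remark 1* Part (i) is the classical smoothing bias. For odd $p$, $\beta_1$ is the expression of Di Marzio et al. (2018). For even $p$, $P_{\beta_1}$ is odd, so $g_1P_{\beta_1}$ has degree at most $p$ and no constant term. Hence neither $\beta_1$ nor $g_1P_{\beta_1}$ contributes to the intercept, and their expression for $\hat a_0$ is recovered. The full bias also includes $\mathrm E[\hat b]-b^*$, which can dominate; see Result 2.

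The un-normalized density estimate inherits the expansion.

**Corollary 1** *For $0<q<2q^*/d$, $\sqrt N\{e^{\hat b_0}-e^{b_0^*}-f(\theta)\Pi(Z)_0\}\to0$ in $q$th mean.*

### 3.2 Admissible smoothing degrees

One may ask whether a suitable kernel makes (a) and (b) sufficient. Consider the standard form
$$K_l(u)\propto\exp[-\varphi\{\kappa(1-\cos u)\}],\qquad l=1,\dots,d.\tag{3}$$
Here $\varphi:[0,\infty)\to[0,\infty]$ is fixed and non-decreasing, with $\varphi(0)=0$, $\varphi(1/2)\le1$ and $\varphi(x)/\log x\to\infty$ as $x\to\infty$. Then (K) holds with $h_l=\kappa^{-1/2}$.

**Corollary 2** *Let $p\ge2$ and use the kernel (3). Formula (2) holds for every sequence $\kappa=\kappa_n$ obeying (a) and (b) if and only if there are $c,C>0$ with*
$$cx^{p/2}\le1+\varphi(x)\le Cx^{d/2}\qquad(x\ge1).$$
*In particular, no kernel of the form (3) has this property when $p>d$.*

Light tails make gaps in the sample dangerous, while heavy tails activate the constraint $\mathcal C$.

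## 4 Von Mises weights and interpretation

For products of von Mises densities, $\Phi(u)=\sum_l\kappa_l(1-\cos u_l)$, and both thresholds are explicit. Let $\bar\kappa=\max_l\kappa_l$.

**Result 1** *We have $\Lambda\asymp\min(N,n/\bar\kappa)$ and $\Gamma^2\asymp\bar\kappa^{\max(p-2,0)}$. Consequently, for $p\ge2$:*

(i) *If $n/\bar\kappa\to\infty$, then (2) holds if and only if $N/\bar\kappa^{p-2}\to\infty$. If $\liminf n/\bar\kappa=0$, then (2) fails.*

(ii) *If $d\ge2$ and all concentrations equal $\kappa$, then (2) holds if and only if $n/\kappa^{p-2+d/2}\to\infty$.*

*Moreover, on the circle,*
$$q^*=c_f\liminf_n\frac n\kappa,\qquad c_f=\inf_{0<t<\pi}\frac{-\log\Pr(|U_1|>t)}{1-\cos t}.$$

For the uniform density, $c_f\approx0.69$. The variance formula for the quadratic fit on the circle then breaks down at $\kappa\approx n/2.9$, although (b) allows any $\kappa=o(n^2)$.

The constraint can also change the order of the bias. The next result uses $\kappa\asymp n^{2/5}$, the customary rate for the kernel estimator.

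**Result 2** *Let $d=1$, $p=4$, $g\in C^6$, and $n/\kappa^{5/2}\to\tau^2$ with $0<\tau<\infty$. Let $X$ be centred normal with variance $35/\{6144\sqrt\pi f(\theta)\}$. Then*
$$\kappa\,\{\mathrm E[\hat a_0]-g(\theta)\}\to-\frac3\tau\,\mathrm E\Big(X-\frac{27\tau}{32}\Big)_+<0.$$

The linear approximation predicts a bias of order $\kappa^{-3}$ here. The true order is $\kappa^{-1}$, as for the kernel estimator.

*Remark 2* The common concentrations recommended by Di Marzio et al. (2018) give $N\asymp\kappa^{p+1}$ for odd $p$, and $N\asymp\kappa^{p+2}$ for even $p$. Then $q^*=\infty$ and $\Gamma^2=O(N^{1-\eta})$ for some $\eta>0$. Under their smoothness assumptions, Theorems 2 and 3 therefore establish their convergence rates for the actual mean squared error of $\hat a_0$.

## 5 Discussion

For kernels satisfying (K), the index $q^*$ governs how many moments of the fit are controlled, and the ratio $\Gamma^2/N$ governs whether the fit is asymptotically linear.

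Some cases remain open. We do not decide the boundary moment $q=q^*$. For $p=1$ we prove that $q<q^*$ is sufficient, but not that it is necessary. The necessity statements concern the whole vector $\hat b$, so single coordinates may behave well over a wider range. Polynomially decaying kernels, and the normalization of the final density estimate, are not covered.

## Appendix

We take $\theta=0$ and $n$ large. Positive constants $c,C$ do not depend on $n$. An expression containing the factor $K$ is zero where $K$ vanishes.

Let $B=\prod_l[-h_l,h_l]$, on which $\Phi\le d$, and let $\langle u\rangle=1+\max_l|u_l|/h_l$. By (K), for each $\eta>0$ we have $\langle u\rangle\le C_\eta e^{\eta\Phi(u)}$. Hence $\int e^{-\eta\Phi}\le C_\eta\int\langle u\rangle^{-d-1}du\le C_\eta H$. It follows that
$$K(0)\asymp H^{-1},\qquad |\mathcal A(u)|\le C\langle u\rangle^p,\qquad \int K\langle u\rangle^ke^{(1-\eta)\Phi}\le C_{k,\eta}.\tag{4}$$

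The image of $K(u)\,du$ under $z$ has a density $w$ with
$$w\asymp1\quad\text{on }[-3/4,3/4]^d.\tag{5}$$
Indeed, each point of this cube has $2^d$ preimages, one of them in $B$, and the Jacobian at each is of order $1/H$. Integrating over $B$ for the lower bounds, and using (4) for the upper bounds, gives the stated eigenvalue bounds for $S$ and $N\Sigma$. In particular $\|v\|\asymp|v|$.

Let $M=1+n^{-1}\sum_iK(U_i)\{1+\Phi(U_i)\}$. The summands in $M$ and $\xi$ have $k$th absolute moments $O(H^{1-k})$. Rosenthal's (1970) inequality therefore gives, for every $k$,
$$\mathrm E|\sqrt N\xi|^k\le C_k,\qquad \mathrm EM^k\le C_k.\tag{6}$$

**Lemma 1** *The maximizer $b^*$ exists, and $b_j^*/h^j\to\tilde a_j$ for $|j|\le p$.*

*Proof* For $\chi\in C^p$, let $c_j(\chi)$ be the Taylor coefficient of $x^j$ in $\chi(\arcsin x)$. Let $r_{l,k}$ be the polynomial of degree $k$ in $z_l$ which is orthogonal in $L^2(K_l)$ to lower degrees and satisfies $\int K_lr_{l,k}z_l^k=1$. Its coefficients are bounded, since they form a column of the inverse of a principal submatrix of $S$. Put
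$$\lambda_j(\chi)=h^{-j}\int K\chi\prod_lr_{l,j_l}.$$

In one dimension, $\chi(u)-\sum_{i\le k}c_i(\chi)\sin^iu$ is bounded on $[-\pi,\pi]$ by $C\|\chi\|_{C^k}|u|^k$, and is $O(|u|^{k+1})$ if $\chi$ is smooth. By (4), $|\lambda_k(\chi)|\le C\|\chi\|_{C^k}$, and $\lambda_k(\chi)\to c_k(\chi)$ for smooth $\chi$.

Applying the bound one coordinate at a time gives $|\lambda_j(\chi)|\le C\|\chi\|_{C^p}$ in dimension $d$. The convergence $\lambda_j\to c_j$ holds on trigonometric polynomials, which are sums of products and are dense in $C^p$. It therefore holds uniformly on compact subsets of $C^p$.

Let $Q_a=\sum_{|j|\le p}a_j\sin^ju$, and set
$$F_n(a)=\big(\lambda_j(e^{Q_a}-f)\big)_j,\qquad F(a)=\big(c_j(e^{Q_a}-f)\big)_j.$$
Then $F_n\to F$ locally uniformly and $F(\tilde a)=0$. The derivative $F'(\tilde a)$ is triangular with diagonal entries $f(0)$. Hence, for any small closed ball about $\tilde a$, the map $a\mapsto a-F'(\tilde a)^{-1}F_n(a)$ eventually sends the ball into itself. By Brouwer's theorem, $F_n$ has a zero in the ball.

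The products $\prod_lr_{l,j_l}$ span the sin-polynomials of degree at most $p$. So the zero solves $\int K\mathcal A(e^{Q_a}-f)=0$, which is the stationarity equation of the strictly concave function $\mathrm E\ell$. □

Thus $b^*$ and $P_{b^*}$ are uniformly bounded. With $f^*=e^{P_{b^*}}$,
$$\int K\mathcal Af^*=\int K\mathcal Af,\qquad J:=\int K\mathcal A\mathcal A'f^*=f(0)S+o(1).\tag{7}$$

**Lemma 2** *For every $\eta>0$ and all $b,u$,*
$$P_b(u)\le\log I(b)+d\log(1+|b|)+(1+\eta)\Phi(u)+C_\eta .$$

*Proof* Suppose $\Phi(u)<\infty$, and let $s=(1+|b|)^{-1}\langle u\rangle^{-p}$. Take the box whose $l$th side has length $sh_l$, starts at $u_l$, and runs towards zero, possibly past it. On this box $\Phi\le\Phi(u)+d$ by unimodality, and $P_b\ge P_b(u)-C$ by the mean value theorem. Hence $I(b)\ge cs^de^{P_b(u)-\Phi(u)}$. Take logarithms and use $dp\log\langle u\rangle\le\eta\Phi(u)+C_\eta$. □

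**Lemma 3** *There is $c_0>0$ such that, on $\Omega=\{|\xi|\le c_0\}$, the maximizer $\hat b$ exists and $\hat v=\hat b-b^*$ satisfies $|\hat v|\le C|\xi|$. Moreover, $\hat v-\Pi(Z)=o_p(N^{-1/2})$.*

*Proof* Let $\psi(x)=e^x-1-x$. By (7),
$$\Delta(v):=\ell(b^*+v)-\ell(b^*)=\xi'v-\int Kf^*\psi(P_v).$$
Put $\Delta_0(v)=\xi'v-\frac12f(0)\|v\|^2$. We have $-|x|^3/6\le\psi(x)-x^2/2\le|x|^3e^{x_+}/6$. So (4) and (7) give numbers $\epsilon_n\to0$ such that, for $0<\eta<1$,
$$\Delta(v)\le\Delta_0(v)+\epsilon_n|v|^2+C|v|^3\quad\text{for all }v,\tag{8}$$
$$\Delta(v)\ge\Delta_0(v)-\epsilon_n|v|^2-C_\eta|v|^3\quad\text{for }v\in(1-\eta)\mathcal C.\tag{9}$$

By (8), for suitable $C_1$ and $c_0$, $\Delta$ is negative on the sphere $|v|=C_1|\xi|$ whenever $0<|\xi|\le c_0$. As $\Delta$ is concave and $\Delta(0)=0$, its maximum is attained inside that sphere. If $\xi=0$ then $\hat v=0$. This proves the first claim.

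Fix $\eta$. On $\Omega$, both $|\hat b|$ and $I(\hat b)=n^{-1}\sum_iK(U_i)$ are bounded, so Lemma 2 gives
$$P_{\hat v}\le(1+\eta/2)\Phi+C_\eta.$$
The right side is at most $(1+\eta)(1+\Phi)$ where $\Phi\ge2C_\eta/\eta$. Elsewhere $\langle u\rangle$ is bounded, and $|P_{\hat v}|\le C_\eta'|\xi|$. Thus $\hat v/(1+\eta)\in\mathcal C$ whenever $|\xi|\le c_\eta$.

The point $v^\circ=\Pi(Z)$ maximizes $\Delta_0$ on $\mathcal C$, and $|v^\circ|\le C|\xi|$ because $0\in\mathcal C$. Also
$$\Delta_0(v^\circ)-\Delta_0(v)\ge\tfrac12f(0)\|v-v^\circ\|^2\qquad(v\in\mathcal C).\tag{10}$$
From $\Delta(\hat v)\ge\Delta((1-\eta)v^\circ)$, (8) and (9),
$$\Delta_0(\hat v)\ge\Delta_0((1-\eta)v^\circ)-(C\epsilon_n+C_\eta|\xi|)|\xi|^2.$$
Replacing $\hat v$ by $\hat v/(1+\eta)$, and $(1-\eta)v^\circ$ by $v^\circ$, changes $\Delta_0$ by at most $C\eta|\xi|^2$. So (10) yields, for $|\xi|\le c_\eta$,
$$|\hat v-v^\circ|^2\le(C\eta+C\epsilon_n+C_\eta|\xi|)|\xi|^2,$$
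where $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, (6) completes the proof. □

**Lemma 4** *If $0<q<q^*$, then $\hat b$ exists almost surely and $\mathrm E|\hat b|^q\le CN^C$.*

*Proof* Let
$$Y=\min_{|b|=1}\max_ie^{-\Phi(U_i)}|P_b(U_i)|.$$
Suppose $\ell(b)\ge\ell(0)=-1$. Using $|x|=2x_+-x$ and Lemma 2,
$$\begin{aligned}cY|b|/N&\le\frac1n\sum_iK(U_i)|P_b(U_i)|\\&\le CM\{1+\log(1+I(b))+\log(1+|b|)\}+1-I(b)\\&\le CM^2+CM\log(1+|b|).\end{aligned}$$
If $Y>0$, the set of such $b$ is bounded. Then $\hat b$ exists and, for each $\eta\in(0,1)$,
$$|\hat b|\le1+(C_\eta M^2N/Y)^{1/(1-\eta)}.$$
For a positive kernel, $Y>0$ almost surely when $n\ge D$, because a non-zero sin-polynomial vanishes only on a null set. In general, by (6) and Hölder's inequality, it suffices to prove $\mathrm EY^{-q_1}\le C$ for each $0<q_1<q^*$.

Choose $q_2\in(q_1,q^*)$ and $\eta>0$ with $(1+\eta)q_1<(1-\eta)q_2$. Let $m$ be a fixed integer, specified below, and let $L\ge d$. We bound the probabilities of two events.

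*Too few observations.* Put $x=\Pr\{\Phi(U_1)>L\}$ and $y=-n\log x$, so that $y\ge\max\{n(1-x),q_2L\}$. For $n\ge2m/\eta$, the probability that fewer than $m$ observations lie in $\{\Phi\le L\}$ is zero if $x=0$. Otherwise it is at most
$$\sum_{k<m}y^kx^{n-m}\le m(1+y)^me^{-(1-\eta/2)y}\le Ce^{-(1-\eta)q_2L}.\tag{11}$$

*A nearly degenerate configuration.* Given that at least $m$ observations lie in $\{\Phi\le L\}$, the first $m$ of them, $V_1,\dots,V_m$, are independent with density at most $C/H$. Put $s=e^{-\eta L}$ and $\alpha=1/(3p)$. On $\{\Phi\le L\}$ we have $\langle u\rangle\le R:=Cs^{-\alpha/(2d)}$. We claim that
$$\Pr\{|P_b(V_1)|\le2s\}\le CR^ds^\alpha\le Cs^{\alpha/2}\qquad(|b|=1).\tag{12}$$

To see this, let $t_l=\min(\pi,Rh_l)$, and let $u$ be uniform on $\prod_l[-t_l,t_l]$, a box of volume at most $CHR^d$. The variables $X_l=\sin u_l/\sin\{\min(t_l,\pi/2)\}$ are independent, with densities at most $(1-x^2)^{-1/2}$ on $[-1,1]$. By Hölder's inequality, $\Pr(X\in E)\le C\operatorname{vol}(E)^{1/3}$ for measurable $E\subset[-1,1]^d$.

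Now $P_b$ is a polynomial of degree at most $p$ in $X$, and its maximum modulus on the cube is at least $\sup_B|P_b|\ge c$. For every polynomial $P$ of degree at most $p$, the inequality of Brudnyi and Ganzburg (1973) gives
$$\sup_{[-1,1]^d}|P|\le\{4d\,2^d/\operatorname{vol}(E)\}^p\sup_E|P|.$$
So the subset of the cube where $|P_b|\le2s$ has volume at most $Cs^{1/p}$, and (12) follows.

The maps $b\mapsto P_b(V_i)$ have Lipschitz constant at most $CR^p\le C/s$. Take a net of the unit sphere with mesh $cs^2$ and at most $Cs^{-2D}$ points. By (12),
$$\Pr\Big\{\min_{|b|=1}\max_{i\le m}|P_b(V_i)|\le s\Big\}\le C_ms^{m\alpha/2-2D}\le C_me^{-q_2L},\tag{13}$$
on choosing $m$ with $\eta(m\alpha/2-2D)\ge q_2$.

Together, (11) and (13) give $\Pr\{Y<e^{-(1+\eta)L}\}\le Ce^{-(1-\eta)q_2L}$ for all $L\ge d$. Hence $\mathrm EY^{-q_1}\le C$. □

**Proof of Theorem 1** (i) Convergence in probability is Lemma 3. Let $q<q_1<q_2<q^*$. By Lemma 3 and Hölder's inequality,
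$$\mathrm E|\sqrt N\hat v|^{q_1}\le C\,\mathrm E|\sqrt N\xi|^{q_1}+N^{q_1/2}(\mathrm E|\hat v|^{q_2})^{q_1/q_2}\Pr(\Omega^c)^{1-q_1/q_2}.\tag{14}$$
This is bounded, by Lemma 4 and because (6) gives $\Pr(\Omega^c)=O(N^{-k})$ for every $k$. Also $|\Pi(Z)|\le C|\xi|$. Uniform integrability now gives convergence in $q$th mean.

Continuity of $f$ gives $N\operatorname{Var}[Z]=N\Sigma+o(1)$. Along any subsequence on which $N\Sigma$ converges, Lyapunov's theorem shows that $\sqrt NZ$ and $\sqrt NG$ have the same normal limit. Their fourth moments are bounded, so they can be coupled with $N\mathrm E|Z-G|^2\to0$. As $\Pi$ is non-expansive for $\|\cdot\|$, the formulas for the mean and variance follow.

(ii) Take $q_1\in(q^*,q)$ and $\eta>0$ with $(1-3\eta)q>q_1$. Along a subsequence $\Lambda<q_1$. So there is $L=L_n\ge d$ such that $x=\Pr\{\Phi(U_1)>L\}$ satisfies $x^n>e^{-q_1L}$. Since $x\le1-cH$, we have $N\le CL$, and hence $L\to\infty$.

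Let $E_i$ be the event that $U_i\in B/2$ and $\Phi(U_k)>L$ for all $k\ne i$. These events are disjoint, and
$$\sum_i\Pr(E_i)\ge cNx^{n-1}\ge e^{-q_1L}.$$
The function $T(u)=|z(u)-z(U_i)|^2$ is a sin-polynomial of degree two which vanishes at $U_i$. On $E_i$ it is at most $Ce^{\eta\Phi(u)}$, so
$$\frac{\sum_kK(U_k)T(U_k)}{\sum_kK(U_k)}\le Ce^{-(1-2\eta)L}\sum_{k\ne i}e^{-\eta\Phi(U_k)}.\tag{15}$$

Given $E_i$, the last sum has mean at most $CN\le CL$ if $x\ge1/2$. If $x<1/2$, the sum is at most $n\le q_1L/\log2$. By Markov's inequality, the left side of (15) is at most $CLe^{-(1-2\eta)L}$ on an event $E_i'\subset E_i$ with $\Pr(E_i')\ge\Pr(E_i)/2$.

Consider a sample in $E_i'$ for which $\hat b$ exists. Let $\mu$ be the image under $z$ of the probability density $Ke^{P_{\hat b}}/I(\hat b)$. Since $p\ge2$, (1) shows that $\int|z-z(U_i)|^2d\mu$ equals the left side of (15). Let $s^2=e^{-(1-3\eta)L}$, and let $\mathcal O$ be the ball of radius $s$ about $z(U_i)$. Then
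$$\mu(\mathcal O^c)\le CLe^{-\eta L}\to0.$$

Take a vector $t$ of length $3s$. The three balls $\mathcal O$ and $\mathcal O\pm t$ are disjoint and lie in $[-3/4,3/4]^d$. Regarding $P=P_{\hat b}$ as a polynomial in $z$, we have
$$P(z+t)+P(z-t)\ge2P(z)-C|\hat b|s^2\qquad(z\in\mathcal O).$$
By (5) and convexity of the exponential,
$$\mu(\mathcal O^c)\ge\mu(\mathcal O+t)+\mu(\mathcal O-t)\ge c\,e^{-C|\hat b|s^2}\mu(\mathcal O).$$
This forces $|\hat b|\ge s^{-2}$ for large $n$. Therefore, along the subsequence,
$$\mathrm E|\hat b|^q\ge\tfrac12\exp[\{(1-3\eta)q-q_1\}L]\to\infty.\qquad\square$$

**Proof of Theorem 2** Let $q^*>2$. If $\Gamma^2/N\to0$, then $\Pr\{\Pi(G)\ne G\}\le\Pr(|G|>1/\Gamma)\to0$. Hence $N\mathrm E|\Pi(G)-G|^2\to0$, and Theorem 1 gives (2).

Conversely, suppose $\Gamma\ge c\sqrt N$ along a subsequence. Choose $u$ with $|\mathcal A(u)|\ge\Gamma\{1+\Phi(u)\}/2$, and put $\omega=\mathcal A(u)/|\mathcal A(u)|$. Then $\omega'v\le2/\Gamma\le CN^{-1/2}$ for all $v\in\mathcal C$.

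Write $r(v)=v-\Pi(v)$. Projections onto closed convex sets satisfy
$$\|\Pi(v_1)-\Pi(v_2)\|^2+\|r(v_1)-r(v_2)\|^2\le\|v_1-v_2\|^2.$$
Applied to $G$ and an independent copy $\bar G$, this gives
$$\operatorname{tr}\big\{S(\Sigma-\operatorname{Var}[\Pi(G)])\big\}\ge\tfrac12\mathrm E\|r(G)-r(\bar G)\|^2.$$

For any fixed $C_1$, the event $\{\omega'G\ge C_1N^{-1/2},\ \|\bar G\|\le N^{-1/2}\}$ has probability bounded away from zero. On it $\|r(\bar G)\|\le N^{-1/2}$ and, if $C_1$ is large, $\|r(G)\|\ge2N^{-1/2}$. So the trace is at least $c/N$, and (2) fails by Theorem 1(i).

Finally, (2) together with $\hat b=O_p(1)$ implies that $\mathrm E|\hat b|^2$ is bounded. If $p\ge2$ and $q^*<2$, this contradicts Theorem 1(ii). □

**Proof of Theorem 3** (i) Put $\beta=b^*-\tilde b$, $\rho=g-P_{\tilde b}$ and $W=P_{b^*}-g=P_\beta-\rho$. Then $|\rho(u)|\le C|u|^{p+1}$, and $W$ is bounded by Lemma 1.

The vector $b^*$ minimizes $\int Kf\psi(P_b-g)$, and $\psi(x)\asymp x^2$ on bounded sets. Hence $\int KW^2\le C\int K\rho^2$. So $\beta=O(\bar h^{p+1})$ and $|W|\le C\bar h^{p+1}\langle u\rangle^{p+1}$.

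By (7), $\int K\mathcal Af(e^W-1)=0$. Insert $e^W-1=W+O(W^2)$ and $f=f(0)\{1+g_1+O(|u|^2)\}$ to get
$$S\beta=\int K\mathcal A\{\rho+g_1(\rho-P_\beta)\}+O(\bar h^{p+3}).$$
As $u\to0$, we have $\rho=g_{p+1}+o(|u|^{p+1})$ in the first case, and $\rho=g_{p+1}+g_{p+2}+o(|u|^{p+2})$ in the second. By (4), the region $|u|\ge\epsilon$ contributes $O(\bar h^k)$ for every $k$ and fixed $\epsilon>0$. Both expansions follow.

(ii) Note that $\Gamma\ge1$. For small $c$, Lemma 3 gives $|P_{\hat v}|\le(1+\Phi)/2$ on the event $\{|\xi|\le c/\Gamma\}$. There (1), (4) and (7) give
$$\xi=J\hat v+\tfrac12\int Kf^*\mathcal AP_{\hat v}^2+O(|\xi|^3),$$
and so
$$\hat v=J^{-1}\xi-\tfrac12J^{-1}\int Kf^*\mathcal A\,(\mathcal A'J^{-1}\xi)^2+O(|\xi|^3).$$

By (6) and the assumption on $\Gamma$, the complementary event has probability $O(N^{-k})$ for every $k$. By (6), (14) with $q_1>1$, and Hölder's inequality, it contributes $o(N^{-1})$ to the mean of each term. Now take expectations, using $\mathrm E\xi=0$, Lemma 1 and $\operatorname{Var}[J^{-1}\xi]=\Sigma+o(N^{-1})$. □

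**Proof of Corollary 1** Apply (5) and Jensen's inequality on the ball $|z|\le\frac12(1+|b|)^{-1/2}$, where the linear terms of $P_b$ average to zero. This gives $I(b)\ge c(1+|b|)^{-d/2}e^{b_0}$, so
$$e^{\hat b_0}\le CM(1+|\hat b|)^{d/2}.$$
By (6) and Lemma 4, the moments of $e^{\hat b_0}$ of order below $2q^*/d$ grow at most polynomially in $N$. On $\Omega$ we have $|e^{\hat b_0}-e^{b_0^*}|\le C|\xi|$. The argument of (14) therefore gives uniform integrability. Convergence in probability follows from Lemmas 1 and 3. □

**Proof of Corollary 2** Suppose the upper bound on $\varphi$ fails. For fixed $x\ge1$ and $d\le L<\varphi(x)$, we have $\Pr\{\Phi(U_1)\le L\}\le Cx^{d/2}H$. Hence $\limsup_{\kappa\to\infty}\Lambda/N\le Cx^{d/2}/L$, which can be made arbitrarily small. The ratio $\Lambda/N$ depends on $n$ only through $\kappa$. So a sufficiently slowly divergent $N$ gives $q^*=0$, and (2) fails.

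Suppose the upper bound holds. Then $\Phi\le C/H$, and $\Pr\{\Phi(U_1)\le L\}\ge cLH$ for $d\le L\le C/H$. Thus $\Lambda\ge cN$ and $q^*=\infty$.

With $x_l=\kappa(1-\cos u_l)$, we have $z_l^2\le2x_l$ always, and $z_l^2\ge x_l$ for $|u_l|\le\pi/2$. So $\Gamma$ is bounded if the lower bound on $\varphi$ holds, and tends to infinity with $\kappa$ otherwise. By Theorem 2, (2) always holds in the first case, and fails for a sufficiently slowly divergent $N$ in the second. □

**Proof of Result 1** The upper bound on $\Gamma$ follows from $\Phi\ge|z|^2/2$ and $|z|^2\le d\bar\kappa$. For the lower bound, evaluate at $u=0$, and at the point with $\pi/2$ in the most concentrated coordinate and zeros elsewhere.

In the definition of $\Lambda$ only $L\le2d\bar\kappa$ matters, and
$$-L^{-1}\log\Pr\{\Phi(U_1)>L\}\ge cL^{-1}\prod_l\min\{1,(L/\kappa_l)^{1/2}\}.$$
The logarithm of the right side is concave in $\log L$, so its minimum over $[d,2d\bar\kappa]$ is at an endpoint. This gives $\Lambda\ge c\min(N,n/\bar\kappa)$. The choices $L=d$ and $L=\bar\kappa$ give the reverse bound.

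Statement (i) now follows from Theorem 2. So does (ii), since $n/\kappa\ge N$ when $d\ge2$. On the circle, substitute $L=\kappa(1-\cos t)$ in the definition of $\Lambda$. □

**Proof of Result 2** Here $\sqrt N\sim\tau\kappa$ and $q^*=\infty$. A vector $y$ lies in $\sqrt N\mathcal C$ exactly when
$$\sup_u\frac{(\sum_{k\le4}y_kz^k)_+}{\sqrt N(1+\Phi)}\le1.$$
Since $\Phi\ge z^2/2$ and $|z|\le\sqrt\kappa$, the terms with $k\le3$ contribute $O(|y|\kappa^{-1/2})$. Also $\sup_u\sin^4u/(1-\cos u)=32/27$. So the left side tends to $32(y_4)_+/(27\tau)$, locally uniformly in $y$. Hence $\sqrt N\mathcal C$ converges on bounded sets to the half-space $\{y_4\le27\tau/32\}$.

The matrix $S$ converges to the moment matrix of the standard normal density $\phi$, so the projections converge too. The limiting projection subtracts $(y_4-27\tau/32)_+$ times the monic quartic of least $L^2(\phi)$ norm. That quartic is $\mathrm{He}_4(z)=z^4-6z^2+3$, whose intercept is $3$.

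The limiting variance of $\sqrt NG_4$ is
$$\frac1{f(0)}\int_{\mathbb R}\phi^2\Big(\frac{\mathrm{He}_4}{24}\Big)^2=\frac{35}{6144\sqrt\pi f(0)}.$$
Theorem 1(i) therefore gives $\sqrt N(\mathrm E[\hat a_0]-b_0^*)\to-3\,\mathrm E(X-27\tau/32)_+$. Finally, $b_0^*-g(0)=O(\kappa^{-3})$ by Theorem 3(i) and Remark 1. □
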